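# The Logarithmic Rate for Heterogeneous Treatment Effects in Panel Data Is Optimal in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a Lipschitz treatment effect, a function of $p$ covariates, from an $n\times n$ panel with low-rank untreated outcomes. Levi, Paulson, Perakis and Zhang analyze regression trees with $O(\log n)$ leaves for this problem, so their error bound decays only like a power of $\log n$. We show that this slow rate is forced by computation. Under the exponential time hypothesis (ETH), no polynomial-time estimator has error $o((\log n)^{-1/p})$. This holds on panels that satisfy their hypotheses (one of which needs a small repair) and on which exhaustive search has error $n^{-\Omega(1)}$. Under Gap-ETH, $(\log n)^{-1/p}$ is the exact polynomial-time rate for panels with a constant identification margin. We also locate, up to constants, the factor strength above which a polynomial rate becomes attainable in polynomial time.

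## 1 Introduction

Consider a retailer that records weekly sales at each of its stores while switching a promotion on and off. The retailer wants to know how the effect of the promotion depends on the characteristics of a store. The difficulty is that unobserved common factors also move sales, and they may be aligned with the promotion schedule.

Levi, Paulson, Perakis and Zhang [1] model such factors by a low-rank matrix and the effect by a Lipschitz function. Their Panel Clustering Estimator (PaCE) fits one effect per leaf of a regression tree. With $k$ leaves, they bound its approximation error by $O(k^{-s})$ for a small exponent $s$. Their estimation theorem needs $k=O(\log n)$, so the resulting rate is a power of $\log n$. Nonparametric rates are usually powers of $n$, and one might expect a better analysis or a better algorithm to close the gap. We show that, under standard complexity hypotheses, no efficient algorithm does.

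**A lower bound for every efficient estimator (Theorem 3.3).** Under ETH, polynomial-time estimators cannot improve on $(\log n)^{-1/p}$, the approximation error of a balanced tree with $\log n$ leaves. The hard panels have one treatment, Gaussian noise, evenly spread covariates, rank $O(\log n)$ and bounded condition number. Their effect function can be estimated at a polynomial rate if running time is ignored.

**A matching algorithm (Theorem 3.4).** When the identification margin is constant, we attain $(\log n)^{-1/p}$ in polynomial time. Under Gap-ETH, the lower bound holds at constant margin too, so this rate is exact.

**A threshold in factor strength (Corollary 3.5).** Let $\mu$ be the smallest nonzero singular value of the low-rank matrix, divided by the spectral size of the treatment pattern. If $\mu\gtrsim(\log n)^{-1/p}$, the same algorithm attains a polynomial rate in polynomial time. If $\mu$ may be of any smaller order, the best polynomial-time rate is again $(\log n)^{-1/p}$.

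### 1.1 Related literature

PaCE builds on the de-biased convex estimator of Farias, Li and Peng [2], who prove information-theoretic lower bounds for one average effect. Recent work gives guarantees for unit-level effects in randomized panels [3], lower bounds for linear functionals under staggered adoption [4], and minimax rates for heterogeneous effects with i.i.d. data [5]. Moon and Weidner [6] point out that non-convexity obstructs least squares in panels with many regressors. Our refinement step is a constrained version of their iteration. We are not aware of an earlier computational lower bound on the rate in the model of [1].

Rank minimization and matrix completion are hard in the worst case [7–9], and encoding equations by rank conditions is classical [7]. Those results do not promise a stably identified solution, which is what separates computation from information here. Zhang, Wainwright and Jordan [10] derive a computational lower bound for sparse regression from a worst-case hypothesis. Luo and Gao [11] give low-degree evidence for a gap between two polynomial rates in graphon estimation. Our gap is between a polynomial rate and a logarithmic one.

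To obtain a constant margin we isolate a solution by hashing, following Valiant and Vazirani [12] and Calabro et al. [13]. We also use expander codes [14]. Applebaum [15] combined local hashing with counts of nearly satisfying assignments, and the soundness property we need is that of the strong canonical proofs in [16].

### 1.2 General notation

We write $\|A\|$, $\|A\|_F$ and $\|A\|_{\rm sum}$ for the spectral, Frobenius and entrywise $\ell_1$ norms. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $\operatorname{dist}_r(A)^2=\sum_{i>r}s_i(A)^2$. The matrix $P=I-\mathbf 1\mathbf 1^\top/n$ centers rows. For a vector $z$, $|z|$ is its number of nonzero entries. Logarithms are in base 2. Constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $p$ and on the constants in the assumptions.

## 2 Model and algorithm

We use the model of [1] with one treatment and $n$ periods:
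$$O=M^\star+m^\star\mathbf 1^\top+Z(g^\star)+E,\qquad Z(g):=g(\mathbf X)\circ W .$$
The binary matrix $W$ marks the treated entries, and we assume there are at least $n^2/4$ of them. The matrix $g(\mathbf X)$ has entries $g(X^{zt})$, where $X^{zt}\in[0,1]^p$ and $p$ is fixed. The effect $g^\star$ belongs to the class $\mathcal G$ of functions $[0,1]^p\to[-1,1]$ that are 1-Lipschitz for the sup norm. The entries of $E$ are independent standard Gaussians.

The matrix $M^\star=U\Sigma V^\top$ has rank $r\geq 1$ and satisfies $M^\star\mathbf 1=0$. Its smallest nonzero singular value is $\sigma_{\min}$ and its condition number is $\kappa$. We put $\bar Z(g)=Z(g)P$.

An *estimator* is a randomized algorithm that receives $\mathbf X$, $W$, $r$ and $O$, the last rounded to $\lceil10\log n\rceil$ binary places. It returns the values of a function $\hat g$ at the observed covariates. Its loss is the mean absolute error on treated entries,
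$$\operatorname{err}(\hat g)=\|Z(\hat g-g^\star)\|_{\rm sum}/\|W\|_{\rm sum}.$$

### 2.1 Identification and factor strength

A lower bound would say little if the data did not determine $g^\star$. We therefore restrict attention to panels in which no other Lipschitz effect comes close to explaining the data.

**Assumption 2.1 (Margin $\gamma$).** For some $\gamma\in(0,1]$ and all $g\in\mathcal G$,
$$\operatorname{dist}_r\big(M^\star+\bar Z(g^\star-g)\big)\ge\gamma\,\|Z(g-g^\star)\|_F .$$

We define the *factor strength* by
$$\mu=\sigma_{\min}/\omega,\qquad \omega=\sup_{\|f\|_\infty\le1}\|\bar Z(f)\|\le n .$$
If the covariates do not vary over time, then $\omega=\|WP\|$.

### 2.2 Searching a net and refining

The class $\mathcal G$ has a sup-norm $\epsilon$-net $\mathcal N_\epsilon\subset\mathcal G$ that can be listed in time $2^{O(\epsilon^{-p})}$ [17]. To build it, take the grid of mesh $1/J$ with $J=\lceil2/\epsilon\rceil$. List the 1-Lipschitz maps from the grid to $[-1,1]\cap J^{-1}\mathbb Z$, and extend each to a member of $\mathcal G$.

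**Algorithm 1** (with parameter $\epsilon\in(0,1]$).

1. For each $g_0\in\mathcal N_\epsilon$, start at $g=g_0$ and repeat the following $\lceil\log n\rceil$ times.
   - Let $\Pi_L,\Pi_R$ project onto the orthogonal complements of the top $r$ left and right singular vectors of $OP-\bar Z(g)$.
   - Replace $g$ by a minimizer of $\|\Pi_L(OP-\bar Z(g'))\Pi_R\|_F$ over those $g'\in\mathcal G$ with $|g'-g_0|\le\epsilon$ at the observed covariates.
2. Among all net points and iterates, return one that minimizes $\operatorname{dist}_r(OP-\bar Z(g))$.

Each update is a convex quadratic program in the values of $g'$ at the observed covariates. The running time is therefore $2^{O(\epsilon^{-p})}n^{O(1)}$.

## 3 Theoretical guarantees

### 3.1 Lower bound

We use two standard hypotheses in their randomized, bounded-occurrence forms [18, 19].

**Assumption 3.1 (Hardness).**

- *ETH:* there are constants $d_0,\epsilon_\star>0$ such that no bounded-error algorithm with running time $O(2^{\epsilon_\star v})$ decides satisfiability of 3-CNF formulas with $v$ variables, each occurring in at most $d_0$ clauses.
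- *Gap-ETH:* for some $\theta_\star>0$, this remains true under the promise that either the formula is satisfiable or every assignment violates more than $\theta_\star v$ clauses.

Next we recall the hypotheses of Theorems 3.2 and 3.5 of [1]. Given a tree with $k$ leaves, let $Z_i$ be the indicator of the treated entries in leaf $i$, scaled to unit Frobenius norm. Let $\delta$ be $Z(g^\star)$ minus its orthogonal projection onto the span of the $Z_i$. Put
$$\mathcal P(A)=(I-UU^\top)AP(I-VV^\top),\quad D_{ij}=\langle\mathcal P(Z_i),\mathcal P(Z_j)\rangle,\quad\Delta_i=\langle Z_i,UV^\top\rangle .$$

**Assumption 3.2 (Hypotheses of PaCE).**

1. *Coverage and tree.* The share of observations in any box is within constant factors of its volume, up to an additive $O(\sqrt{\log n/n})$. The tree is $\alpha$-regular and fair-split, its leaves have depth of order $\log k$, and $k=O(\log n)$.
2. *Identification.* For some constant $c>0$:
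   - (a) $\|ZV\|_F^2+\|Z^\top U\|_F^2\le(1-c/\log n)\|Z\|_F^2$ for all $Z$ in the span of the $Z_i$;
   - (b) $\|D^{-1}\|\,\|\Delta\|\sum_i\|\mathcal P(Z_i)\|\le1-c/\log n$;
   - (c) $s_k(D)\ge c/\log n$.
3. *Noise.* For some $\sigma$, each of $\|E\|$, $\|\delta\|$, $|\langle Z_i,E\rangle|$ and $|\langle Z_i,\delta\rangle|$ is $O(\sigma\sqrt n)$, and $\sigma\sqrt n/\sigma_{\min}\lesssim1/(\kappa^2r^2\log^{12.5}n)$.

We have made one repair. In [1], condition (a) also ranges over the matrices $u\mathbf 1^\top$, and it then fails whenever $u$ is a column of $U$. We omit these matrices, and we verify (a) both for $Z$ and for the centered matrix $ZP$.

A *dyadic tree* is a complete binary tree that splits at midpoints and cycles through the coordinates.

**Theorem 3.3.** *Assume ETH. Fix integers $a,b\ge1$, put $\ell=a\log^bn$, and let $R=1$ or $R=\ell^{15}$. For every estimator with running time at most $2^\ell$, there are $n\times n$ panels, for infinitely many $n$, on which*
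$$\Pr\big[\operatorname{err}(\hat g)\ge c\,\ell^{-1/p}\big]\ge1/2 .$$
*Here $c>0$ does not depend on $a$, $b$ or the estimator. The panels have the following properties.*

1. *The covariates do not vary over time and satisfy the coverage condition. The entries of $M^\star$ are $O(R\ell^{-1/p})$, and*
$$r\asymp\ell,\qquad\kappa\lesssim1,\qquad\sigma_{\min}\asymp Rn\,\ell^{-1/2-1/p},\qquad\mu\asymp R\,\ell^{-1/p}.$$
2. *Assumption 2.1 holds with $\gamma\gtrsim1/(R\sqrt\ell)$. Under Gap-ETH, the panels can be chosen with $\gamma\gtrsim1/R$.*
3. *If $R=\ell^{15}$, then with probability $1-o(1)$, Assumption 3.2 holds for every dyadic tree with at most $a\log n$ leaves.*

Polynomial time is the case $b=1$. The choice $R=\ell^{15}$ shows that the rate in [1] cannot be improved beyond $(\log n)^{-1/p}$ under its own hypotheses, even if one adds a margin $1/\operatorname{polylog}n$ for the entire Lipschitz class. The choice $R=1$ gives bounded entries and, under Gap-ETH, a constant margin.

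In part 3 we take $\sigma\asymp\sqrt n\,\ell^{-1/p}$, because $\sigma$ must bound $\delta$ as well as $E$. A value $\sqrt n/\operatorname{polylog}n$ is normal for time-invariant covariates, which [1] expressly allows. On our design, even the linear effect $g^\star(x)=x_1$ has $\|\delta\|\ge\|\delta\mathbf 1\|/\sqrt n\gtrsim n/k$.

The proof is in Appendices A and B. A Lipschitz function can store $K$ bits as bumps of height $K^{-1/p}$. We build a panel in which removing the effect leaves a matrix of rank $r$ only if these bits solve a hard system of equations. When $K$ is a large multiple of $\ell$, the estimator does not have time to solve it.

### 3.2 Upper bound

Put $\rho_n=n^{-1/(p+1)}+\sqrt{r/n}$. The next result uses no complexity hypothesis.

**Theorem 3.4.** *Under Assumption 2.1, with probability $1-o(1)$ uniformly over panels, the output of Algorithm 1 satisfies*
$$\operatorname{err}(\hat g)\lesssim\epsilon/\gamma+\rho_n/\gamma^2 .$$
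*If also $\epsilon\le\gamma\mu/128$ and $\gamma\sigma_{\min}\ge192\sqrt n$, then $\operatorname{err}(\hat g)\lesssim\rho_n/\gamma^3$.*

With $\epsilon=1/n$, every panel in Theorem 3.3 is estimated with error $n^{-1/(p+1)}\operatorname{polylog}n$. The obstruction is therefore purely computational. We do not claim that the exponent $1/(p+1)$ is the best possible.

We say that an estimator *attains* a rate on a class if its error is at most a constant times that rate, with probability tending to one uniformly over the class.

**Corollary 3.5.** *Assume Gap-ETH, and fix a sufficiently small constant $\gamma_0>0$. Consider the panels with margin $\gamma_0$, rank $r\le\log^2n$, $\sigma_{\min}\ge n^{0.9}$ and factor strength $\mu\ge\mu_n$.*

1. *With no limit on time, the rate $n^{-1/(p+1)}\log n$ is attainable for every $\mu_n\ge0$.*
2. *If $\mu_n\gtrsim(\log n)^{-1/p}$, that rate is attainable in polynomial time.*
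3. *If $\mu_n=o((\log n)^{-1/p})$, then the rate $(\log n)^{-1/p}$ is attainable in polynomial time, and no rate $o((\log n)^{-1/p})$ is.*

Replacing $\hat g$ by a constant on each leaf of a dyadic tree with about $\log n$ leaves adds error $O((\log n)^{-1/p})$. In case 3, a tree of the size used by PaCE is thus rate-optimal among all polynomial-time estimators.

## 4 Discussion and future work

The restriction to $O(\log n)$ leaves enters [1] as a technical condition. Our results show that it also matches the resolution that efficient algorithms can reach in the worst case. A faster rate requires a further assumption, and Corollary 3.5 identifies how much factor strength suffices.

The lower bound is conditional on ETH or Gap-ETH. It uses designed treatment schedules and rank of order $\log n$, so it does not cover bounded rank or staggered adoption. Our two bounds match for constant $\gamma$, and we have not determined the exact dependence on a vanishing margin.

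## Appendix A. Proof of Theorem 3.3

A *$d$-system* is a list of linear equations in $x\in\{0,1\}^K$ whose coefficients and right-hand sides are integers in $[-d,d]$. Each equation involves between 1 and $d$ variables, and each variable occurs in at most $d$ equations. A list of constraints is *$\zeta$-sharp*, for $\zeta\in(0,1]$, if it has a solution $x^\star$ and every $x\in\{0,1\}^K$ violates at least $\zeta|x-x^\star|$ constraints.

**Lemma A.1.** *Under ETH, there are constants $d$ and $\epsilon_0\in(0,1)$ such that no algorithm with running time $O(2^{\epsilon_0K})$ solves every $(1/K)$-sharp $d$-system with probability at least $1/4$. Under Gap-ETH, the same holds for $\zeta$-sharp systems with a constant $\zeta>0$. Both statements hold with $K$ restricted to powers of $2^p$.*

We prove the lemma in Appendix B. Fix a $\zeta$-sharp system as in the lemma, with $K$ large and with $\zeta=1/K$ in the ETH case. Let $n$ be the largest power of two with $\ell(n)\le\epsilon_0K/20$. Then
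$$K\asymp\ell,\qquad K\ge\ell,\qquad n\le2^\ell\le2^{\epsilon_0K/20}.$$

### A.1 The panel

**Gadgets.** Let $\tau\in\mathbb R^K$. For each variable $j$, and for each equation $\beta^\top x_I=\beta_0$ on a set $I$ of $q$ variables, define respectively
$$G(\tau)=\begin{pmatrix}R&\tau_j\\ \tau_j-1&0\end{pmatrix},\qquad G(\tau)=\begin{pmatrix}R\,\mathrm{Id}_q&\tau_I\\ R\beta^\top&\beta_0\end{pmatrix}.$$
Put $q=1$ for a variable gadget. Every gadget has size $q+1$ and contains $R\,\mathrm{Id}_q$, so $s_q(G(\tau))\ge R$ for all $\tau$. The determinants are $\tau_j(1-\tau_j)$ and $R^q(\beta_0-\beta^\top\tau_I)$. Hence $G(x^\star)$ has rank $q$. Let $r$ be the sum of $q$ over all gadgets, so that $K\le r\le(d+1)K$.

Apart from the last row of an equation gadget, every row is a constant row plus $\tau_j\mathbf e_u^\top$ for one variable $j$ and one column $u$. Call this a *variable row* and assign it to $j$. Assign the last row of an equation gadget to the first variable of its equation. Each variable receives at most $\bar d$ rows, where $\bar d\ge2d+2$ is a fixed power of two.

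**Covariates.** Put $h=K^{-1/p}$ and $S=n/(\bar dK)$. Divide $[0,1]^p$ into $K$ cubical *cells* of side $h$, one per variable. Cut each cell into four equal slabs along the first coordinate.

The first $S/4$ Halton points lie in $(0,1)^p$, and the share of them in any box differs from its volume by $O(\log^pS/S)$ [20]. Place a rescaled copy of these points in every slab, all copies being translates of one another. Each of the resulting *sites* is the covariate vector of $\bar d$ units. Sites in the first two slabs of a cell are *active*, and the others are *probes*. Since $\log^pS/S=o(n^{-1/2})$, the coverage condition holds.

**Effect.** Let $o_j,o_j'$ be the centers of the first two slabs of cell $j$. Define
$$\phi_j(x)=\big(h/8-\|x-o_j\|_\infty\big)_+-\big(h/8-\|x-o'_j\|_\infty\big)_+,\qquad g^\star=\sum_jx_j^\star\phi_j\in\mathcal G .$$
The function $\phi_j$ vanishes at the probes. Summing over the active sites of cell $j$,
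$$\sum\phi_j=0,\qquad\sum|\phi_j|\asymp hS,\qquad\Phi^2:=\sum\phi_j^2\asymp h^2S. \tag{1}$$
The number $\Phi$ does not depend on $j$, and $\Phi\ge1$ for large $K$.

**Treatment and outcomes.** Take $n$ orthogonal vectors in $\{\pm1\}^n$, one of which is $\mathbf 1$ (a Hadamard basis). Give each gadget column, and each unit at a probe site, its own basis vector other than $\mathbf 1$. This uses at most $2r+n/2<n$ vectors. A unit *follows* $w$ if it is treated exactly in the periods where $w$ equals $-1$.

We define $W$ and a matrix $F$ row by row.

- A probe unit follows its own vector, and its row of $F$ is zero.
- At each active site $x$ of cell $j$, one unit represents each gadget row $\varrho$ assigned to $j$. Its row of $F$ is $\frac12\phi_j(x)\sum_uG(0)_{\varrho u}w_u^\top$, where $w_u$ is the vector of column $u$. If $\varrho$ is a variable row with its variable in column $u$, the unit follows $w_u$. Otherwise it is never treated.
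- All other units are never treated, and their rows of $F$ are zero.

The probe units alone supply $n^2/4$ treated entries. Finally, set
$$M^\star=F-\bar Z(g^\star),\qquad m^\star=-Z(g^\star)\mathbf 1/n .$$
Then $M^\star\mathbf 1=0$ and $O=F+E$. The objects $F,W,\mathbf X,r$ can all be computed from the system without knowing $x^\star$.

### A.2 Singular values and part 1

For a function $g$, let $g_j^{\rm act}$ and $g_j^{\rm pr}$ be its vectors of values at the active and probe sites of cell $j$. Viewing $\phi_j$ as a vector on the active sites, put
$$\tau_j=\langle g_j^{\rm act},\phi_j\rangle/\Phi^2,\quad\nu_j=\|g_j^{\rm act}-\tau_j\phi_j\|/\Phi,\quad\pi_j=\|g_j^{\rm pr}\|/\Phi,\quad\Lambda=\sqrt n\,\Phi/2 .$$
Form $\tilde G$ from $G(\tau)$ by appending the row $\nu_j\mathbf e_u^\top$ for each variable row, where $j$ and $u$ are its variable and column.

**Lemma A.2.** *Up to orthogonal changes of basis and zero rows and columns, $F-\bar Z(g)$ is block diagonal. It has a block $\Lambda\tilde G$ for each gadget and a scalar block $\frac{\sqrt n}2g(x)$ for each probe unit at a site $x$.*

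*Proof.* A unit at $x$ that follows $w$ has row $-\frac12g(x)w^\top$ in $\bar Z(g)$. Express all rows in the orthonormal basis of vectors $w/\sqrt n$. Different gadgets and probe units then occupy disjoint rows and columns. The units representing a variable row $\varrho$ form the matrix
$$\tfrac{\sqrt n}2\big(\phi_jG(0)_\varrho+g_j^{\rm act}\mathbf e_u^\top\big)=\tfrac{\sqrt n}2\big(\phi_jG(\tau)_\varrho+(g_j^{\rm act}-\tau_j\phi_j)\mathbf e_u^\top\big).$$
The vectors $\phi_j$ and $g_j^{\rm act}-\tau_j\phi_j$ are orthogonal. An orthogonal transformation of these units therefore leaves only the rows $\Lambda G(\tau)_\varrho$ and $\Lambda\nu_j\mathbf e_u^\top$. For any other gadget row, only the first of these appears. ∎

For $g=g^\star$ we have $\tau=x^\star$ and $\nu=\pi=0$. So $M^\star$ has rank $r$, and all its nonzero singular values are of order $R\Lambda\asymp Rnh/\sqrt K$. Its nonzero rows have the form $\frac12\phi_j(x)\sum_uG(x^\star)_{\varrho u}w_u^\top$, with entries $O(Rh)$.

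In the Hadamard basis, each row of $WP$ has at most one nonzero entry, of magnitude $\sqrt n/2$. The fullest column has between $S/2$ and $dS/2$ such entries. Thus $\omega=\|WP\|\asymp\sqrt{nS}$ and $\mu\asymp Rh$. This proves part 1.

### A.3 The margin and part 2

Fix $g\in\mathcal G$, and note that $M^\star+\bar Z(g^\star-g)=F-\bar Z(g)$. Every matrix $A$ satisfies
$$\operatorname{dist}_r(A)^2\ge\sum_i\min\{s_i(A)^2,\Lambda^2\}-r\Lambda^2 .$$
Apply this to the blocks of Lemma A.2. The top $q$ singular values of each gadget block are at least $\Lambda$, so together they cancel $r\Lambda^2$. Each probe block has magnitude at most $\Lambda$, because $|g|\le1\le\Phi$. Therefore
$$\operatorname{dist}_r(F-\bar Z(g))^2\ge\Lambda^2Q,\qquad Q:=\sum_G\min\{s_{q+1}(\tilde G)^2,1\}+\sum_j\pi_j^2. \tag{2}$$
Each site carries at most $\bar dn/2$ treated entries, so
$$\|Z(g-g^\star)\|_F^2\le2\bar d\Lambda^2\sum_j\big[(\tau_j-x_j^\star)^2+\nu_j^2+\pi_j^2\big]. \tag{3}$$

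Let $y_j\in\{0,1\}$ be nearest to $\tau_j$, and put $f_j^2=(\tau_j-y_j)^2+\nu_j^2+\pi_j^2$.

**Claim A.3.** *We have $\sum_jf_j^2\lesssim R^2Q$, and $y$ violates $O(R^2Q)$ equations.*

By the claim and sharpness, $|y-x^\star|\lesssim R^2Q/\zeta$. The sum in (3) is then at most $2\sum_jf_j^2+2|y-x^\star|\lesssim R^2Q/\zeta$. Comparing with (2) gives $\gamma\gtrsim\sqrt\zeta/R$, which is part 2.

*Proof of Claim A.3.* By (1), some probe in cell $j$ has $|g|\lesssim h\pi_j$. The Lipschitz property gives $|g|\lesssim h(1+\pi_j)$ on the whole cell. Hence
$$\tau_j^2+\nu_j^2\lesssim1+\pi_j^2. \tag{4}$$
Call $j$ *large* if $\pi_j>1$. In that case (4) gives $f_j^2\lesssim\pi_j^2$.

If $j$ is not large, all entries of its variable block $\tilde G$ are $O(R)$. This block has $2\times2$ minors $\tau_j(1-\tau_j)$ and $R\nu_j$, and $|\tau_j(1-\tau_j)|\ge|\tau_j-y_j|/2$. Every $2\times2$ minor is at most $s_1s_2$ in magnitude, so
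$$s_2(\tilde G)\gtrsim(|\tau_j-y_j|+\nu_j)/R .$$
The right side is $O(1)$ by (4), so truncating $s_2$ at 1 loses only a constant. Summing over $j$ proves the first statement.

Now let $\beta^\top x_I=\beta_0$ be an equation that $y$ violates, with gadget $G$. We show that
$$\min\{s_{q+1}(\tilde G)^2,1\}+\sum_{j\in I}f_j^2\gtrsim1. \tag{5}$$
This is immediate if $I$ contains a large index. Otherwise $\|G(\tau)\|\lesssim R$, and
$$s_{q+1}(\tilde G)\ge|\det G(\tau)|/\|G(\tau)\|^q\gtrsim|\beta_0-\beta^\top\tau_I| .$$
By integrality, $1\le|\beta_0-\beta^\top y_I|\le|\beta_0-\beta^\top\tau_I|+d\sum_{j\in I}f_j$, and (5) follows. Sum (5) over the violated equations. Each variable is counted at most $d$ times, so their number is $O(Q+\sum_jf_j^2)=O(R^2Q)$. ∎

### A.4 The hypotheses of PaCE and part 3

Take a dyadic tree with $k\le a\log n\le K$ leaves. Its leaves are unions of cells. Each split halves the observations and leaves treated entries on both sides, and any $p$ consecutive splits use every coordinate. So the tree is $\alpha$-regular and fair-split, with depth $\log k$.

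Let $Z$ lie in the span of the $Z_i$. The column space of $M^\star$ lies in the span of the vectors that equal $\phi_j$ on the units representing one gadget row and vanish elsewhere. Each column of $Z$ is constant on those units. Since $\sum\phi_j=0$, we get $Z^\top U=0$. Thus $\Delta=0$.

The row space of $M^\star$ is orthogonal to $\mathbf 1$ and to the vectors of the probe units. In each cell, probe units make up at least half of the treated units. They therefore carry at least half of $\|ZP\|_F^2=\frac12\|Z\|_F^2$. It follows that
$$\|ZV\|_F^2=\|ZPV\|_F^2\le\tfrac12\|ZP\|_F^2,\qquad\|\mathcal P(Z)\|_F^2\ge\tfrac14\|Z\|_F^2 .$$
The first inequality gives (a) for both $Z$ and $ZP$. The $Z_i$ are orthonormal, so the second gives $s_k(D)\ge1/4$, which is (c). The left side of (b) is zero.

By (1), $\langle Z_i,Z(g^\star)\rangle=0$ for every $i$. Hence $\delta=Z(g^\star)$, $\langle Z_i,\delta\rangle=0$ and $\|\delta\|\le\|\delta\|_F\le nh$. Take $\sigma=h\sqrt n\ge1$. With probability $1-o(1)$, we have $\|E\|\le3\sqrt n$ and $|\langle Z_i,E\rangle|\le\sqrt n$ for all leaves of all the trees considered. Finally, for $R=\ell^{15}$,
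$$\frac{\sigma\sqrt n}{\sigma_{\min}}\lesssim\frac{\sqrt K}{R}\asymp\ell^{-14.5}\lesssim\frac1{\kappa^2r^2\log^{12.5}n}.$$
This proves part 3.

### A.5 Solving the system from an estimate

Given $\hat g$, choose $\hat x_j\in\{0,1\}$ to minimize $\|\hat g_j^{\rm act}-\hat x_j\phi_j\|_1$. If $\hat x_j\ne x_j^\star$, the triangle inequality gives
$$\|\hat g_j^{\rm act}-x_j^\star\phi_j\|_1\ge\tfrac12\|\phi_j\|_1\gtrsim hS .$$
Every active site has a unit that is treated $n/2$ times, so
$$\operatorname{err}(\hat g)\gtrsim h\,|\hat x-x^\star|/K. \tag{6}$$

Choose a constant $c'>0$ such that Hamming balls of radius $c'K$ contain at most $2^{\epsilon_0K/2}$ points. By (6), there is a constant $c>0$ such that $\operatorname{err}(\hat g)<c\,\ell^{-1/p}$ implies $|\hat x-x^\star|\le c'K$.

Suppose that an estimator with running time $2^\ell$ achieves this accuracy with probability greater than $1/2$ on all of our panels with $K$ large. Given a system, construct $F,W,\mathbf X,r$ and sample the rounded matrix $F+E$ to within total variation $o(1)$. This takes time $O(n^3)$. Run the estimator, compute $\hat x$, and test every point within distance $c'K$ of it.

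This procedure finds $x^\star$ with probability at least $1/4$ in time $O(2^{\epsilon_0K})$, contradicting Lemma A.1. So the estimator fails for infinitely many $K$, and hence for infinitely many $n$. ∎

## Appendix B. Proof of Lemma A.1

We first assume Gap-ETH. Put $\eta=\min\{\epsilon_\star,1\}/20$. Choose $\theta\in(0,\theta_\star]$ so small that a set of size at most $(d_0+2)v$ has at most $2^{\eta v}$ subsets of size at most $2\theta v$. Put $\xi=\eta\theta$. Throughout, $v$ is large.

**Choosing clauses to discard.** Suppose that the formula is satisfiable. Let $s(x)$ be the set of clauses violated by $x$, and let $N_s$ count the assignments with $s(x)=s$. Fix a set $s$ that maximizes $N_s2^{-|s|/\theta}$. Since $N_\emptyset\ge1$ and $N_s\le2^v$, we have $N_s\ge1$ and $|s|\le\theta v$. Define
$$A=\{x:s(x)=s\},\qquad B=\{x:|s(x)\setminus s|\le\xi v\}.$$
For $x\in B$ we have $|s(x)|\le|s|+\xi v\le2\theta v$, and maximality gives $N_{s(x)}\le2^{\eta v}N_s$. There are at most $2^{\eta v}$ possible sets $s(x)$, so
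$$|B|\le2^{2\eta v}|A|. \tag{7}$$

**Hashing.** We use the following claim, proved at the end of this appendix.

**Claim B.1.** *There are constants $\alpha>0$ and $d_1$, depending on $\eta$, such that a polynomial-time sampler produces both of the following with probability at least $1/2$.*

1. *A matrix $L_0$ over $\mathbb F_2$ with $v$ columns and at most $3\eta v$ rows. Its rows and columns have weight at most $d_1$, and $|L_0z|\ge|z|$ whenever $|z|\le\alpha v$.*
2. *Sets $\Gamma_1,\dots,\Gamma_{2v}$ of at most $d_1$ variables each, with every variable in at most $d_1$ sets. Any set of at least $\alpha v$ variables meets all but at most $\eta v$ of them.*

The reduction runs this sampler. It guesses $s$ among the clause sets of size at most $\theta v$, and guesses $q\in\{1,\dots,2v\}$. It draws $L\in\mathbb F_2^{q\times v}$ with independent rows, row $i$ being uniform among the vectors supported on $\Gamma_i$. It also draws uniform vectors $u_0$ and $u$. Let $\Psi$ consist of the clauses outside $s$ and the individual parity equations in
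$$L_0x=u_0,\qquad Lx=u .$$

Condition on the success of the sampler, on the correct $s$, and on $q=\lceil\log|A|+4\eta v\rceil+1$, which is at most $2v$. Call $x^\star\in A$ *isolated* if $|L(x-x^\star)|>\xi v$ for every $x\in B$ with $|x-x^\star|>\alpha v$.

For each such $x$, at least $q-\eta v$ coordinates of $L(x-x^\star)$ are independent uniform bits. At most $2^{\eta v}$ vectors in $\mathbb F_2^q$ have weight at most $\xi v$. By (7), a given $x^\star$ fails to be isolated with probability at most $|B|2^{2\eta v-q}\le1/2$.

Suppose that $x^\star$ is isolated and satisfies the parity equations. Then $\Psi$ is $\xi$-sharp with solution $x^\star$:

- If $|x-x^\star|\le\alpha v$, then $x$ violates at least $|x-x^\star|$ equations from $L_0$.
- If $x\notin B$, then $x$ violates more than $\xi v$ retained clauses.
- In the remaining case, $x$ violates more than $\xi v$ equations from $L$.

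A sharp list has only one solution, so these events are disjoint for different $x^\star\in A$. Their union has probability at least $\frac12|A|2^{-q-3\eta v}\ge2^{-7\eta v}/8$. Removing the conditioning, with probability at least $2^{-8\eta v}/(32v)$ the list $\Psi$ is $\xi$-sharp and its solution violates at most $\theta v$ original clauses.

**Passing to linear equations.** Discard constraints that involve no variable. For each remaining constraint $C$ and each assignment $t$ to its variables that satisfies it, introduce a Boolean variable $y_{C,t}$. Replace $C$ by the equations
$$\sum_ty_{C,t}=1,\qquad x_j=\sum_tt_j\,y_{C,t}\quad(j\in C).$$
Pad the number of variables to a power of $2^p$, using new variables constrained to equal zero. Arities and occurrences in $\Psi$ are bounded, so the result is a $d$-system with $K\le C_0v$ for constants $d$ and $C_0$.

If $(x,y)$ violates $m$ equations, then $x$ violates at most $m$ constraints of $\Psi$, so $|x-x^\star|\le m/\xi$. The variables $y_{C,t}$ have their correct values unless $C$ contains a wrong $x_j$ or one of its equations is violated. At most $m$ padding variables are wrong. Thus $O(m)$ variables are wrong in total, and the system is $\zeta$-sharp for a constant $\zeta$.

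**Conclusion.** Put $\epsilon_0=\eta/C_0$, and suppose that a solver as in Lemma A.1 exists. Run the reduction and the solver $\lceil2^{9\eta v}\rceil$ times, stopping each run at its time limit. Accept if some output violates at most $\theta v$ original clauses.

A satisfiable formula is accepted with probability $1-o(1)$. A formula on the other side of the promise is never accepted. The running time is $2^{10\eta v}v^{O(1)}=O(2^{\epsilon_\star v})$, contradicting Gap-ETH.

Under ETH, drop the requirement $\theta\le\theta_\star$, take $s=\emptyset$, and let $A=B$ be the set of satisfying assignments. Inequality (7) is trivial. The three cases above now show that every $x\ne x^\star$ violates at least one constraint. The linear system then has a unique solution, so it is $(1/K)$-sharp. Accepting only satisfying assignments gives the contradiction. ∎

*Proof of Claim B.1.* Put $\alpha=2^{-18}\eta^2$. Let each variable make 8 independent uniform picks among $\lceil\eta v\rceil$ checks. Reveal in order the $8k$ picks of a set of $k\le\alpha v$ variables. Each pick repeats an earlier check with probability at most $8k/(\eta v)$. So the probability that some set of size $k$ has at least $2k$ repeats is at most
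$$\Big(\frac{ev}k\Big)^k2^{8k}\Big(\frac{8k}{\eta v}\Big)^{2k}=\Big(\frac{2^{14}ek}{\eta^2v}\Big)^k\le4^{-k}.$$
With probability at least $2/3$, every such set therefore hits at least $4k$ checks exactly once.

Split the picks at each check into as few groups as possible of size at most $\lceil8/\eta\rceil$. There are at most $\lceil\eta v\rceil+\eta v\le3\eta v$ groups. Each group defines a row of $L_0$, namely the sum modulo 2 of the variables that made its picks. A check hit exactly once by the support of $z$ yields a nonzero coordinate of $L_0z$. This proves part 1.

For part 2, form each $\Gamma_i$ from $w=\lceil6/(\alpha\eta)\rceil$ independent uniform variables. The probability that some set of at least $\alpha v/2$ variables misses at least $\eta v$ of the $\Gamma_i$ is at most $2^{3v}e^{-\alpha w\eta v/2}\le(8e^{-3})^v=o(1)$. Now delete from all sets the variables that occur in more than $4w/\alpha$ of them. At most $\alpha v/2$ variables are deleted, which proves part 2. ∎

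## Appendix C. Proofs of Theorem 3.4 and Corollary 3.5

Put $e(g)=\|Z(g-g^\star)\|_F$ and $\lambda=n\rho_n$. By Cauchy–Schwarz, $\operatorname{err}(g)\le2e(g)/n$.

### C.1 The noise

**Lemma C.1.** *With probability $1-o(1)$, we have $\|E\|\le3\sqrt n$ and, for all $g\in\mathcal G$ and all matrices $N$ of rank at most $2r$,*
$$|\langle EP,\bar Z(g-g^\star)+N\rangle|\lesssim\lambda\big(e(g)+\|N\|_F+\lambda\big).$$

*Proof.* It is standard that $\|E\|\le2.5\sqrt n$ with probability $1-o(1)$. On this event, $\|E\|_F\le3n$ and $|\langle EP,N\rangle|\le3\sqrt{2rn}\,\|N\|_F$.

Let $\epsilon'=n^{-2/(p+1)}$, so that $\log|\mathcal N_{\epsilon'}|\lesssim\lambda^2$. A Gaussian tail bound and a union bound give, with probability $1-o(1)$,
$$|\langle EP,\bar Z(g'-g^\star)\rangle|\lesssim\lambda\,e(g')\qquad\text{for all }g'\in\mathcal N_{\epsilon'} .$$
Replacing $g$ by a nearest net point changes $e(g)$ by at most $n\epsilon'\le\lambda$. It changes the inner product by at most $3n^2\epsilon'\le3\lambda^2$. ∎

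We work on this event from now on.

### C.2 The selection step

Let $g_1$ be any candidate in Step 2, and let $\hat M$ be a best rank-$r$ approximation of $OP-\bar Z(\hat g)$. Put
$$B=\hat M-M^\star+\bar Z(\hat g-g^\star),\qquad B_1=\bar Z(g_1-g^\star).$$
The choice of $\hat g$ gives $\|EP-B\|_F\le\|EP-B_1\|_F$. Assumption 2.1 gives $e(\hat g)\le\|B\|_F/\gamma$, and hence $\|\hat M-M^\star\|_F\le2\|B\|_F/\gamma$. Expanding the squares and applying Lemma C.1 twice,
$$\|B\|_F^2\lesssim e(g_1)^2+\lambda\big(\|B\|_F/\gamma+e(g_1)+\lambda\big).$$
Thus $\|B\|_F\lesssim e(g_1)+\lambda/\gamma$, and
$$e(\hat g)\lesssim e(g_1)/\gamma+\lambda/\gamma^2. \tag{8}$$
Some net point $g_0$ satisfies $\|g_0-g^\star\|_\infty\le\epsilon$, so $e(g_0)\le n\epsilon$. Taking $g_1=g_0$ proves the first bound of Theorem 3.4.

### C.3 The refinement step

The map $\mathcal Q^\star(A)=(I-UU^\top)A(I-VV^\top)$ projects onto the normal space of the manifold of rank-$r$ matrices at $M^\star$. Hence $\operatorname{dist}_r(M^\star+tA)\le t\|\mathcal Q^\star(A)\|_F+O(t^2)$ as $t\downarrow0$. Applying Assumption 2.1 to $g^\star+t(g-g^\star)\in\mathcal G$ yields
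$$\|\mathcal Q^\star(\bar Z(g-g^\star))\|_F\ge\gamma\,e(g)\qquad(g\in\mathcal G). \tag{9}$$

Consider the run that starts at the net point $g_0$ above. The function $g^\star$ is feasible in each of its updates. Let $g$ be an iterate and $g^+$ the next one. Write
$$OP-\bar Z(g)=M^\star+H,\qquad H=\bar Z(g^\star-g)+EP .$$
The additional hypotheses of the theorem give
$$\vartheta:=\frac{2\|H\|}{\sigma_{\min}}\le\frac{4\epsilon\omega+6\sqrt n}{\sigma_{\min}}\le\frac\gamma{16}.$$
Since $\|\Pi_LM^\star\|\le s_{r+1}(M^\star+H)+\|H\|\le2\|H\|$, we have $\|\Pi_LU\|\le\vartheta$. Likewise $\|\Pi_RV\|\le\vartheta$. The subspaces being compared have equal dimension, so $\Pi_L$ and $\Pi_R$ are within $\vartheta$ of $I-UU^\top$ and $I-VV^\top$.

Put $\mathcal Q(A)=\Pi_LA\Pi_R$ and $B=\mathcal Q(\bar Z(g^+-g^\star))$. By (9),
$$\|B\|_F\ge(\gamma-2\vartheta)\,e(g^+)\ge\gamma\,e(g^+)/2. \tag{10}$$

Let $M^\star+N$ be the rank-$r$ truncation of $M^\star+H$. Its optimality gives $\|N\|_F^2\le2\langle H,N\rangle$. As $N$ has rank at most $2r$, this implies $\|N\|_F\le2e(g)+9\lambda$. Because $\Pi_LM^\star=-\Pi_LN$,
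$$\|\mathcal Q(M^\star)\|_F\le\|\Pi_LM^\star\|_F\,\|V^\top\Pi_R\|\le\vartheta\,(2e(g)+9\lambda). \tag{11}$$

Comparing $g^+$ with the feasible point $g^\star$ gives
$$\|B\|_F^2\le2\langle\mathcal Q(M^\star),B\rangle+2\langle EP,B\rangle .$$
The matrix $B-\bar Z(g^+-g^\star)$ has rank at most $2r$ and Frobenius norm at most $e(g^+)$. So Lemma C.1, (10) and (11) give
$$\|B\|_F^2\le4\vartheta\,e(g)\|B\|_F+O\big(\lambda\|B\|_F/\gamma+\lambda^2\big).$$
It follows that $\|B\|_F\le4\vartheta\,e(g)+O(\lambda/\gamma)$. By (10),
$$e(g^+)\le e(g)/2+O(\lambda/\gamma^2).$$
Since $e(g_0)\le n$, the last iterate $g_1$ has $e(g_1)\lesssim\lambda/\gamma^2$. Inserting it in (8) proves the second bound.

Exact arithmetic is not needed. Rounding $O$ and computing singular value decompositions to inverse-polynomial backward error perturb $E$ by at most 1 in Frobenius norm, which Lemma C.1 tolerates. Approximate minimization adds at most $1\le\lambda^2$ to the inequalities for $\|B\|_F^2$. ∎

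### C.4 Proof of Corollary 3.5

On this class, $\rho_n\lesssim n^{-1/(p+1)}\log n$, and $\gamma_0\sigma_{\min}\ge192\sqrt n$ for large $n$. Part 1 is the first bound of Theorem 3.4 with $\epsilon=1/n$. Part 2 is the second bound, with $\epsilon$ a small constant multiple of $(\log n)^{-1/p}$. The upper bound in part 3 is the first bound with $\epsilon=(\log n)^{-1/p}$. For these last two choices, Algorithm 1 runs in polynomial time.

For the lower bound in part 3, take an estimator with running time $n^a$. Apply Theorem 3.3 under Gap-ETH with $b=1$ and $R=1$. The hard panels have a constant margin that does not depend on $a$. For large $n$, they satisfy $r\le\log^2n$, $\sigma_{\min}\ge n^{0.9}$ and $\mu\asymp(a\log n)^{-1/p}\ge\mu_n$. They therefore belong to the class, and for infinitely many $n$ the error is at least $c\,(a\log n)^{-1/p}$ with probability at least $1/2$. ∎
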